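# Maximum Flow in Linear Time on Dense Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $G$ be a directed graph on $n$ vertices with polynomially bounded integer arc capacities. We give a Las Vegas algorithm that finds an exact maximum flow in $O(n^2)$ expected time on a word RAM. The bound has no logarithmic factors, so it is optimal for dense graphs. The algorithm augments in samples of the residual graph, and it uses the sampled arcs to detect which unsampled arcs matter. For undirected graphs with such capacities, $m$ edges and maximum flow value $v\ge1$, we also obtain $O(m)+\tilde O(n\sqrt v)$ expected time, using Wice's near-linear algorithm as a subroutine.

## 1. INTRODUCTION

This paper asks when a maximum flow can be found in time proportional to the size of the graph. Karger and Levine [11] solved the undirected problem in $\tilde O(m+nv)$ time by finding augmenting paths in random samples of the residual graph. They proposed $\tilde O(m+n\sqrt v)$ time, and then linear time, as further goals. They also asked what sampling can do for directed graphs and for large flows.

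Continuous methods have since reached $\tilde O(m+n^{3/2})$ time [4], $m^{1+o(1)}$ time [5], and very recently $\tilde O(m)$ time [18]. Table 1 summarizes this progress. Each of these bounds multiplies $m$ by at least a polylogarithmic factor. We remove that factor in two settings.

| Source | Year | Time bound | Directed? |
|---|---|---|---|
| Karzanov [12] | 1974 | $O(n^3)$ | yes |
| Cheriyan–Hagerup–Mehlhorn [6] | 1996 | $O(n^3/\log n)$ | yes |
| Goldberg–Rao [9] | 1998 | $\tilde O(m\min\{n^{2/3},m^{1/2}\})$ | yes |
| Karger–Levine [11] | 2002 | $\tilde O(m+nv)$ | no |
| van den Brand et al. [4] | 2021 | $\tilde O(m+n^{3/2})$ | yes |
| Chen et al. [5] | 2022 | $m^{1+o(1)}$ | yes |
| Wice [18] | 2026 | $\tilde O(m)$ | yes |
| this paper | 2027 | $O(n^2)$ | yes |
| this paper | 2027 | $O(m)+\tilde O(n\sqrt v)$ | no |

*Table 1: Selected algorithms, with bounds stated for polynomially bounded integer capacities.*

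Our model is a word RAM with $\Theta(\log n)$-bit words and a source of random words.

**THEOREM 1.1.** *In an $n$-vertex directed graph with no parallel arcs and with integer arc capacities at most $n^{O(1)}$, an integral maximum flow can be found in $O(n^2)$ expected time.*

Parallel arcs can be merged first in $O(m+n)$ time. The bound is optimal for dense graphs, since the flow value can depend on each of $\Omega(n^2)$ capacities.

**THEOREM 1.2.** *In an undirected graph with integer capacities at most $n^{O(1)}$ and maximum flow value $v\ge1$, an integral maximum flow can be found in $O(m)+\tilde O(n\sqrt v)$ expected time.*

This is linear once the average degree exceeds $\sqrt v$ by a sufficiently large polylogarithmic factor. Theorem 1.2 uses the preprint [18]; using [4] instead adds a term $\tilde O(n^{3/2})$. Theorem 1.1 does not use [18].

The algorithm for Theorem 1.1 separates the residual arcs by capacity. Small arcs are replaced by a scaled random sample, a form of the residual compression suggested at the end of [11]. Big arcs are the difficulty, because one unsampled big arc may carry all the remaining flow.

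To find the big arcs that matter, we move vertex potentials slowly under an energy in which a random sample has very large weight. Few sampled arcs then change quickly, and the quiet ones certify that almost all unsampled arcs can be ignored. Locating the exceptions takes polylogarithmically many searches of the adjacency matrix. We show how to perform all of these searches for the price of one.

Several ingredients come from earlier work:

- The potentials are moved by the cut data structure of van den Brand et al. [3]. Li [15] used it to extend Karger–Levine sampling to uncapacitated directed graphs in $(m+nv)n^{o(1)}$ time.
- Using expanders and dyadic time scales to detect changing arcs is familiar from [4] and its predecessors.
- Our count of exceptions follows the pattern of the Karger–Klein–Tarjan sampling lemma [10].
- Remembering which matrix entries have been seen, and listing the others by the polynomial method [16, 2], is the idea of Larsen and Williams [14]. We need it with constant overhead per entry.
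- Theorem 1.2 uses the fact that a small cut separates few vertices from a dense expander, as in [13, 1].

Section 2 fixes notation. Section 3 describes the algorithm for Theorem 1.1, and Section 4 analyzes it. Section 5 proves Theorem 1.2, and Section 6 lists open questions.

## 2. NOTATION AND DEFINITIONS

| Symbol | Meaning |
|---|---|
| $s,t$ | source and sink |
| $u_e$ | capacity of arc $e$ |
| $\chi_e$ | the vector $1_a-1_b$, for $e=(a,b)$ |
| $\operatorname{div}f$ | $\sum_e f_e\chi_e$ |
| $\partial^+Y,\ \partial Y$ | arcs leaving $Y$; arcs crossing $Y$ in either direction |
| $x^+,\ x^-$ | $\max(x,0)$ and $\max(-x,0)$ |
| $L$ | $\lceil\log_2 n\rceil$ |
| $K$ | a power of two that is $\Theta(n^{1/80})$ |
| $S$ | a power of two that is a sufficiently large polylogarithm of $n$ |

We set
$$p=K^{-3},\qquad W=K^4,\qquad T=K^2=2^k,\qquad M=Kn^2,\qquad \delta=L^{-9}.$$
We assume that $n$ is large. The notation $\tilde O$ hides powers of $L$ whose exponents do not depend on the choice of $S$.

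Let $d$ be a vertex vector with sum zero. The *deficiency* of an assignment $0\le f\le u$ is $\frac12\|d-\operatorname{div}f\|_1$. By the max-flow min-cut theorem, the least possible deficiency is
$$\mathrm{OPT}=\max_Y\,\bigl(d(Y)-u(\partial^+Y)\bigr).\tag{1}$$
The *residual network* is the residual graph of $f$ together with a new source and sink. These are attached by arcs whose capacities are the positive and negative parts of $d-\operatorname{div}f$. Its maximum flow value is the deficiency of $f$ minus OPT. When working in this network, we call its terminals $s,t$ and count them in $n$.

**DEFINITION 2.1.** An *expander* is an undirected multigraph with conductance at least $L^{-4}$. A *layering* partitions the edges of a graph into $O(L)$ layers. Each layer is a vertex-disjoint union of expanders and contains at least half of the edges left by earlier layers.

A *core* of an expander undergoing edge deletions is a shrinking subgraph that contains no deleted edge and, if nonempty, has diameter at most $L^6$. After $q$ deletions it lacks at most $10qL^4$ of the original edges. Its vertices are the endpoints of its edges.

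**DEFINITION 2.2.** A *cut structure* with quality $\alpha$ and threshold $\epsilon$ stores an undirected graph with positive weights $U_e$, a vertex vector $\mathbf g$ with sum zero, and potentials $y$. It supports edge insertions and deletions, transfers between two entries of $\mathbf g$, and queries for an entry of $y$.

It maintains an implicit set $C$ and numbers $g=\mathbf g(C)\le0$ and $z\ge U(\partial C)$ such that
$$\frac gz\le\frac1\alpha\min_Y\frac{\mathbf g(Y)}{U(\partial Y)}.$$
A *toggle* by $\eta\le1/z$ adds $\eta1_C$ to $y$. It returns a set containing every edge $\{a,b\}$ for which $U_e(y_a-y_b)$ has changed by at least $\epsilon$ since the edge was inserted or last returned.

**DEFINITION 2.3.** A *lister* with parameter $Q$ works on a set of arcs stored in a matrix. It receives up to $Q$ queries online, each consisting of at most $Q$ rectangles $X\times Y$. An arc is *due* once it has been outside all the rectangles of some query. After each query, the lister must have listed every due arc. In total it may list at most $n^2/Q$ arcs that are not due.

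## 3. THE ALGORITHM

### 3.1 The Outer Loop

We minimize the deficiency twice. First take $d=\Lambda\chi_{(s,t)}$, where $\Lambda$ is the total capacity. Then $\mathrm{OPT}=\Lambda-v$, which determines $v$. Next take $d=v\chi_{(s,t)}$, which yields a maximum flow. Each minimization proceeds as follows.

1. Set $f=0$, and let $F_0$ be the least power of $K$ that is at least its deficiency.
2. While $F_0\ge1$, perform a *phase*:
   - (a) Build the residual network and merge its parallel arcs. An arc between original vertices is *small* if its capacity is below $u_0=K^{16}F_0/n^2$, and *big* otherwise. Let $B$ be the set of big arcs.
   - (b) Keep each small arc with probability $p$ and divide its capacity by $p$. Let $E$ consist of the kept arcs and the arcs at $s$ and $t$.
   - (c) For $F=F_0,F_0/2,\dots,1$, do the following five times. Move the arcs returned by SAMPLE$(F)$ from $B$ to $E$, find an integral maximum flow in $E$, and replace $E$ by its residual arcs.
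   - (d) Use Lemma 4.6 to replace the flow on the kept small arcs by an assignment to the true small arcs. Add this assignment and the flow on big arcs to $f$. Divide $F_0$ by $K$.

### 3.2 The Sampling Procedure

SAMPLE$(F)$ chooses a set $R$ containing each arc of $B$ independently with probability $p$. It then works with the following arcs. Here $\hat u_e$ is the least power of $K$ that is at least $u_e$, so $\hat u_e$ takes only $O(1)$ values.

| Arcs | Capacity | Cost $c_e$ | Weight $w_e$ |
|---|---|---|---|
| each $e\in E$ | $u_e$ | $0$ | $1$ |
| each $e\in B$ | $u_e$ | $K^9/\hat u_e$ | $1$ |
| *star* arcs $(s,a)$ and $(a,s)$, for all $a\ne s$ | $F/(100n)$ | $0$ | $1$ |
| one *bypass* $(s,t)$ | $F$ | $ML^2/F$ | $1$ |
| a *probe* parallel to each $e\in R$ | $u_e$ | $0$ | $W$ |

Given potentials $y$, the *tension* of $e=(a,b)$ is $\tau_e=y_a-y_b$. Its *length* and *energy* are
$$\ell_e=\frac{2w_e}{u_e}+|\tau_e-c_e|,\qquad \psi_e=u_e(\tau_e-c_e)^+-w_e\ln\frac{u_e\ell_e}{2w_e}.$$
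Let $x_e$ be the derivative of $\psi_e$ with respect to $\tau_e$. It equals $w_e/\ell_e$ when $\tau_e\le c_e$, and $u_e-w_e/\ell_e$ otherwise. Hence
$$\min(x_e,u_e-x_e)=w_e/\ell_e,\qquad \psi_e''=w_e/\ell_e^2.\tag{2}$$

The procedure starts at $y^0=0$ and runs $T$ rounds. Write $y^j$ for the potentials after round $j$. Let $\rho_j=(1-\beta/T)^j$, where $\beta=\Theta(L)$ is large enough that $\rho_{T/2}(1+u(B))\le1/100$. The demand in round $j$ is
$$d_j=\rho_j\sum_{\text{probes}}\frac{u_e}2\chi_e+(1-\rho_j)\frac F2\chi_{(s,t)}.$$

Only a set $A$ of *active* arcs takes part in a round. All arcs outside $B$, including the probes, are active. Section 3.3 chooses the active arcs of $B$.

Each active arc has a *recorded* tension $\bar\tau_e$, which determines $\bar\ell_e$ and $\bar x_e$. A probe is *strained* in round $j$ while
$$|\bar\tau_e-\tau_e(y^{j-1})|>\tfrac{\delta}{2}\,\ell_e(y^{j-1}).$$
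We use a cut structure with threshold $\epsilon=\delta/(200\alpha)$, vector $\mathbf g=\sum_{e\in A}\bar x_e\chi_e-d_j$, and weights
$$U_e=\begin{cases}\delta^2W/\bar\ell_e&\text{if $e$ is a strained probe,}\\ \sqrt{w_e}/\bar\ell_e&\text{otherwise.}\end{cases}$$

Round $j$ is as follows.

1. Determine $A$, record all its tensions afresh, and build the cut structure.
2. While $g/z\le-1/(8\alpha)$:
   - (a) Toggle by $\epsilon/z$.
   - (b) Record afresh the tension of each returned arc, reinsert it with its new weight, and update $\mathbf g$.
   - (c) Insert any arcs that have become active.

Among the rounds $j>T/2$, choose one that ends with the fewest active arcs of $B$. SAMPLE returns those arcs together with $R$.

All numbers are kept in fixed point with $O(L)$ bits. By Lemma 4.10 below, lengths, weights and step sizes lie between $n^{-O(1)}$ and $n^{O(1)}$. Rounding to a fine enough grid is therefore absorbed by the slack in our inequalities. In particular, after normalizing $y_s=0$, the potentials range over a fixed set of $2^{O(nL)}$ vectors.

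### 3.3 Choosing the Active Arcs

We must activate an arc of $B$ before its tension exceeds its cost. For $0\le i\le k$, divide the rounds into $2^i$ equal consecutive *windows of level $i$*.

**Scales.** At the start of a window, an arc $e\in B$ has *margin* $c_e-\tau_e$. If the margin is at least $c_e/2$, the arc's *scale* for that window is the power of two $\sigma$ with $\sigma\le c_e-\tau_e<2\sigma$. Otherwise it has no scale. A probe inherits the scale of the arc it copies. For each of the $O(L)$ scales, we compute a layering of the probes of that scale, ignoring directions.

**Watches.** On each resulting expander we start a *watch*, which maintains a core until the window ends. The watch deletes a probe of scale $\sigma$ when its recorded tension differs by more than $\sigma L^{-7}$ from its tension at the start of the watch. The probe itself remains active. A window *covers* an arc of $B$ while both ends of the arc lie in a common core of the arc's scale.

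**Activation.** Throughout a phase we keep a growing set $Z$ of *listed* arcs. Put $Z_{-1}=Z\cap B$, and let $Z_i$ be the arcs of $Z_{i-1}$ that the current window of level $i$ does not cover. The active arcs of $B$ are those in $Z_k$.

During a window of level $i$, both $Z_{i-1}$ and $Z_i$ only grow. We test each arc of $Z_{i-1}$ when the window starts or when the arc arrives. A covered arc is stored with its two ends in a covering core, and is retested when either end leaves that core. This takes $\tilde O(1)$ time per arc of $Z_{i-1}$ per window.

**Listing.** Each phase has one lister for each value of $\hat u_e$, with $Q=L^{15}S^3$. Call the level with $S$ windows *coarse* and the level with $S^3$ windows *fine*. An expander is *large* if it has at least $n/S^2$ vertices. A vertex of a core is *heavy* if its current degree in that core is at least $pn/S^2$.

At the start of each fine window, do the following for every large expander of the current coarse window. Let $\sigma$ be its scale, and let $y$ be the potentials at the start of the coarse window.

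1. Start a *second watch* on a copy of its current core. This watch lasts for the fine window.
2. Divide the heavy vertices into cells according to $\lfloor8y_a/\sigma\rfloor$.
3. For each possible cost $c$ of an arc of $B$, collect every product of two cells all of whose pairs $(a,b)$ satisfy $c-y_a+y_b\ge3\sigma/4$.

For each cost, submit all the collected rectangles as one query to the corresponding lister, and add its output to $Z$. If a vertex placed in a cell later leaves the core of that second watch, scan its row and column and add all its arcs of $B$ to $Z$.

## 4. THE ANALYSIS

Everything rests on the following sampling theorem for directed residual graphs.

**THEOREM 4.1.** *With probability $1-o(1)$, the calls to SAMPLE in one phase satisfy the following.*

1. *Each call returns a set $B'$ of at most $3n^2/K^3$ arcs.*
2. *If $E\cup B$ has a flow of value $F$, then $E\cup B'$ has a flow of value $F/5$.*
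3. *Together the calls take $O(n^2)$ time.*

We first deduce Theorem 1.1. Suppose a phase begins with deficiency at most $\mathrm{OPT}+F_0$, and put $\Delta_0=u_0n^{3/2}/p$. By Hoeffding's inequality, step 2(b) changes the capacity of a given cut by more than $\Delta_0$ with probability at most $2e^{-8n}$. So with high probability no cut changes by more. The maximum flow value of $E\cup B$ is then within $\Delta_0$ of that of the residual network, and is less than $2F_0$.

If less than $2F$ flow remains before the five repetitions for $F$, then by part 2 less than $F$ remains after them. Thus step 2(c) finds a maximum flow of $E\cup B$. By part 1, $|E|=O(Ln^2/K^3)$ throughout, so its flow computations take $o(n^2)$ time using [5].

Let $d'$ be the divergence of this flow on the kept small arcs. For every $Y$, the true small arcs leaving $Y$ have capacity at least $d'(Y)-\Delta_0$. By (1), some assignment to them has divergence within $2\Delta_0$ of $d'$ in $\ell_1$. By Lemma 4.6, the phase therefore ends with deficiency at most
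$$\mathrm{OPT}+O\bigl(\Delta_0+n\sqrt{u_0\Delta_0}\bigr)=\mathrm{OPT}+O\bigl(K^{17.5}F_0/n^{1/4}\bigr)\le\mathrm{OPT}+F_0/K.$$

There are $O(1)$ phases, each taking $O(n^2)$ time. Deficiencies are integers, so the final one is optimal. We can check in $O(n^2)$ time that the answer is a flow with no augmenting path. Restarting whenever this check fails or the time bound is exceeded proves Theorem 1.1.

### 4.1 Supporting Lemmas

We begin with two known results. The first is Theorem 5.4 of [3], in the form restated as Theorem 8 of [15].

**THEOREM 4.2.** *For weights in $[n^{-O(1)},n^{O(1)}]$ and polynomially bounded $\mathbf g$, there is a deterministic cut structure with $\alpha=n^{o(1)}$ and amortized time $n^{o(1)}$ per operation. Over $q$ toggles it returns at most $n^{o(1)}q/\epsilon$ edges.*

**THEOREM 4.3 ([17]).** *A layering of a graph with $q\le n^2$ edges can be found in $\tilde O(n+q)$ time with high probability. A core of an expander can be maintained deterministically in amortized $\tilde O(1)$ time per deletion. The same holds starting from a copy of such a core, with the constant $10$ of Definition 2.1 replaced by $60$.*

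For the first statement, apply Theorem 1.2 of [17] repeatedly with $\phi=L^{-4}$. The others follow from its Theorem 1.3. After $r$ deletions from a $\phi$-expander, that theorem prunes volume at most $8r/\phi$ and leaves conductance at least $\phi/6$, hence diameter $O(L/\phi)$. We discard the whole graph once more than a $\phi/10$ fraction of its edges has been deleted.

**LEMMA 4.4.** *Fix a family of $2^{O(nL^3)}$ sets, and let $R$ contain each element independently with probability $\pi$. With high probability, every set $X$ in the family satisfies $|X|\le(2|X\cap R|+nL^4)/\pi$.*

PROOF. If $|X|\ge nL^4/\pi$, then $|X\cap R|<\pi|X|/2$ has probability at most $e^{-nL^4/8}$. Take a union bound. □

The next lemma uses Coppersmith's theorem [7] (see also the appendix of [19]). The product of an $N\times N^{0.1}$ matrix and an $N^{0.1}\times N$ matrix over $\mathbb F_2$ is computed by an explicit straight-line program with $N^2\log^{O(1)}N$ operations.

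**LEMMA 4.5.** *For $L\le Q\le L^{O(1)}$, there is a lister that is correct and takes $O(n^2)$ total time with probability $1-o(1)$. The queries may be adaptive.*

PROOF. We store matrices over $\mathbb F_2$ by low-rank factorizations. Given matrices $P_1,\dots,P_q$ of rank at most $D$, define
$$\operatorname{nor}(P_1,\dots,P_q)=\prod_{l=1}^{r}\Bigl(1+\sum_i\xi_{li}P_i\Bigr),\qquad r=\lceil3\log_2Q\rceil.$$
The operations are entrywise, and the $\xi_{li}$ are fresh random bits. The result has rank at most $(1+qD)^r$. It is $1$ wherever all the $P_i$ vanish, and any other entry is $1$ with probability $2^{-r}\le Q^{-3}$.

Let $P_j$ be the nor of the indicator matrices of the rectangles in query $j$. Let $P_j'$ be the entrywise product of $P_j$ and $\operatorname{nor}(P_1,\dots,P_{j-1})$. Its factorization has inner dimension $D=2^{O((\log L)^3)}$ and takes $n^{1+o(1)}$ time to compute. We will inspect every position where $P'_j=1$, and list any arc found there that is not yet listed.

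A due arc has $P_j=1$ for some $j$, and it is inspected at the first such $j$. In expectation, at most $n^2/Q^2$ positions have $P_j=1$ for a query whose rectangles contain them. Also, $\sum_j|P_j'|$ is at most $n^2$ plus a term with expectation at most $n^2/Q^2$, where $|P|$ counts the ones of $P$. It remains to locate the ones of $P=P_j'$ in expected time $O(|P|+n^2/Q^2)$, with few extra positions.

Evaluate $Q^2L^2$ random entries in each row. With high probability this gives, for a row with $q$ ones, a power of two $q'=\Theta(q+n/Q^2)$ with $q'\ge q$. Treat the rows with a common $q'$ together.

Put $h=\lceil\sqrt L\rceil$. Permute the columns at random and divide them into groups of size $\lfloor hn/q'\rfloor=L^{O(1)}$. A *segment* is the part of one row in one group. It has at most $h$ ones in expectation, and more than $6h$ with probability at most $2^{-6h}$.

Give each position within a group a random $4L$-bit code. The *signature* of a set of positions is the exclusive or of their codes. There are $n^{o(1)}$ sets of at most $6h$ positions, and we store their signatures in a perfect hash table. For each segment, look up the signature of its ones. Inspect the stored set if there is one, and the whole segment otherwise. With high probability no lookup returns a wrong set. The expected number of positions in segments inspected whole is at most $2^{-6h}n^2=o(n^2/Q^2)$.

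To compute the signatures, first combine the codes with the right factor of $P$ within each group, in $n^{1+o(1)}$ time. Each of the $4L$ signature bits is then given by a matrix product with inner dimension $D$. Tile these products into $D^{10}\times D\times D^{10}$ blocks, and run Coppersmith's program on all $4L$ bits at once with bitwise operations. This costs $(\log L)^{O(1)}\le h$ time per segment, plus $n^{1+o(1)}$ for padding. A row has $O(q'/h)$ segments, so it costs $O(q')$.

Markov's inequality, applied to the error terms, completes the proof. □

Our last supporting lemma turns a flow in a compressed graph back into an assignment to real arcs, in one pass.

**LEMMA 4.6.** *Consider arcs with integer capacities at most $u_0$, no two parallel, and a polynomially bounded integer vector $d$. Suppose some $0\le f^*\le u$ has $\|d-\operatorname{div}f^*\|_1\le\Delta$, where $\Delta\ge u_0n^{3/2}L$. In $O(n^2)$ time we can find an integral $0\le f\le u$ such that, with high probability, $\|d-\operatorname{div}f\|_1=O(\Delta+n\sqrt{u_0\Delta})$.*

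PROOF. Number the arcs $1,\dots,q$ in random order, and define
$$z_j=\frac jq d-\sum_{i\le j}f_i\chi_i,\qquad r_j=\frac jq d-\sum_{i\le j}f_i^*\chi_i.$$
Set $f_j=u_j$ if $\langle z_{j-1},\chi_j\rangle>0$, and $f_j=0$ otherwise. This takes constant time per arc, and ensures that $(f_j^*-f_j)\langle z_{j-1},\chi_j\rangle\le0$. Hence
$$\|z_j-r_j\|_2^2\le\|z_{j-1}-r_{j-1}\|_2^2+2u_0|\langle r_{j-1},\chi_j\rangle|+2u_0^2.$$

Each vertex meets at most $2n$ arcs. By Bernstein's inequality for sampling without replacement, with high probability $|r_j(a)|\le|r_q(a)|+u_0\sqrt n\,L$ for all $j$ and $a$. Summing over the arcs gives $\|z_q-r_q\|_2^2=O(nu_0\Delta)$. The claim follows from Cauchy–Schwarz and $\|r_q\|_1\le\Delta$. □

### 4.2 Proof of the Main Theorem

The plan is as follows. Inactive arcs never have tension above cost, so each round nearly minimizes an energy that accounts for every arc. This energy changes slowly, so few probes move much in a short window. The cores therefore stay almost intact, and they cover almost all of $B$.

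Fix one call. We condition on $|R|\le2pn^2$, so that $W|R|\le2M$, and on the success of the layerings and listers. By induction over the calls, $|E|=O(Ln^2/K^3)$.

Between toggles, $U_e|\tau_e-\bar\tau_e|\le\epsilon$ for each active arc. During a toggle, the sum of $U_e$ times the absolute change in $\tau_e$ is at most $\epsilon$. Since $\sqrt{w_e}\le U_e\bar\ell_e\le w_e$, at all times
$$|\tau_e-\bar\tau_e|\le2\epsilon/U_e\le2\epsilon\bar\ell_e.\tag{3}$$

**LEMMA 4.7.** *An arc that is inactive at the start of a toggle has $\tau_e<c_e$ throughout that toggle. The same inequality holds for inactive arcs between toggles.*

PROOF. Consider a probe of scale $\sigma$ at the start of a window, and let $c$ be the cost of the arc it copies. That arc's margin is at least $c/2$, so it is at least both $|\tau_e|$ and $2W/u_e$. Hence $|\tau_e|<2\sigma$ and $\ell_e<4\sigma$.

While the probe remains in the core of a first or second watch, we therefore have $\bar\ell_e\le5\sigma$. By (3), its tension stays within $2\sigma L^{-7}$ of its value at the start of that watch, up to the end of the next toggle. Now sum along a path of at most $L^6$ core edges. For two vertices $a,b$ of the core, $y_a-y_b$ has changed by at most $\sigma/4$.

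An inactive listed arc is covered by some window, so its margin is at least $3\sigma/4$. An unlisted arc lies in a rectangle of the latest query. Its ends were in a coarse core at that query, and are still in the second core. Its margin is thus at least $3\sigma/4-\sigma/4-\sigma/4>0$. □

Define
$$H(y)=\sum_{\text{non-probes}}u_e(\tau_e-c_e)^+,$$
$$\Phi_j(y)=H(y)+\sum_{\text{probes}}\psi_e-\langle d_j,y\rangle,\qquad \Phi_j^A(y)=\sum_{e\in A}\psi_e-\langle d_j,y\rangle.$$
The algorithm works with $\Phi_j^A$, and the analysis uses the convex function $\Phi_j$. We have $\Phi_j^A\le\Phi_j$ everywhere. At the current potentials, Lemma 4.7 gives
$$\Phi_j-\Phi_j^A=\sum_{\text{active non-probes}}\ln(u_e\ell_e/2).\tag{4}$$

**LEMMA 4.8.** *Let $C=2M$ if $E\cup B$ has a flow of value $F$, and $C=ML^2$ otherwise. For all $y$,*
$$F(y_s-y_t)\le H(y)+C,\tag{5}$$
$$H(y)+\sum_{\text{probes}}u_e(\tau_e^++\rho_j\tau_e^-)\le4\Phi_j(y)+2C+O(ML).\tag{6}$$

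PROOF. We first find a flow $f$ of value $F$ and cost at most $C$ that uses no probes. In the second case the bypass suffices.

In the first case we count as in Galil and Yu [8]. Take an acyclic flow of value $F$ in $E\cup B$, and order the vertices topologically. At most $n^2/K^8$ arcs of $B$ advance by at most $n/K^8$ positions. Each unit of flow advances by at most $n$ positions in total, so the longer arcs carry total flow at most $FK^8$. Arcs of $B$ have capacity at least $K^{16}F/n^2$. Hence $\sum_{B}f_e/u_e\le2n^2/K^8$, and the cost is at most $2M$.

Now $F(y_s-y_t)=\sum f_e\tau_e\le H+C$, which is (5).

For (6), apply $\ln(1+r)\le\rho_jr/2+\ln(2/\rho_j)$ to a probe. This gives
$$\psi_e-\rho_ju_e\tau_e/2\ge\tfrac14u_e(\tau_e^++\rho_j\tau_e^-)-W\ln(2/\rho_j).$$
Sum over the probes, use $\rho_j\ge n^{-O(1)}$, and bound the remaining part of $\langle d_j,y\rangle$ by $(H+C)/2$. □

The star arcs give $H(y)\ge F\max_a|y_a-y_s|/(100n)$, so $\Phi_j$ attains its minimum. Write $\operatorname{gap}_j(y)=\Phi_j(y)-\min\Phi_j$.

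**LEMMA 4.9.** *For $0<\theta\le1$, at most $16(\operatorname{gap}_j(y)+\operatorname{gap}_j(y'))/(W\theta^2)$ probes satisfy $|\tau_e(y')-\tau_e(y)|\ge\theta\ell_e(y)$.*

PROOF. Suppose such a probe changes its tension by $r$. By (2), the average of its two energies exceeds its energy at the midpoint by at least $Wr^2/(8(\ell_e(y)+|r|)^2)\ge W\theta^2/32$. All other terms of $\Phi_j$ are convex, and its value at the midpoint is at least its minimum. □

Let $N_j$ be the number of active arcs at the end of round $j$, and let $N=\sum_jN_j$. Put
$$\Delta_j=\operatorname{gap}_j(y^{j-1}),\qquad\Gamma_j=\operatorname{gap}_j(y^j).$$
We have $\Gamma_0=0$, because $H(0)=0$ and the probes' total energy has gradient $d_0$ at $0$.

**LEMMA 4.10.** *Throughout round $j$, potential differences are polynomially bounded. The round makes at most $n^{o(1)}(\Delta_j+N_j)$ toggles. At its end,*
$$\langle\nabla\Phi_j^A,1_Y\rangle\ge-\tfrac14U(\partial Y)\quad\text{for all }Y,\tag{7}$$
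$$\Phi_j(y^j)\le M,\qquad \Gamma_j\le\Delta_j/4+O(N_jL).\tag{8}$$

PROOF. By (2) and (3),
$$|x_e-\bar x_e|\le(4w_e/\bar\ell_e^2)(2\epsilon/U_e)\le8\epsilon U_e.$$
Thus a toggle changes $\Phi_j^A$ by at most $(\epsilon/z)(g+8\epsilon z)\le-\epsilon/(16\alpha)$. An arc activated during the round has $\psi_e\le0$ by Lemma 4.7, so activation does not increase $\Phi_j^A$.

Inductively, $\Phi_{j-1}(y^{j-1})\le M$. By (6) and the star arcs, the differences in $y^{j-1}$ are bounded by a fixed polynomial, and hence so is $\Phi_j(y^{j-1})$. During the round, $\Phi_j^A$ stays below this value. On the other hand, (4) and (6) bound $\Phi_j^A$ below by a linear function of $\max_a|y_a-y_s|$ minus a logarithmic one. So differences remain bounded by a fixed polynomial.

It follows that (4) is $O(N_jL)$. Therefore $\Phi_j^A$ falls by at most $\Delta_j+O(N_jL)$, which bounds the number of toggles.

When the round stops, $\mathbf g(Y)\ge-U(\partial Y)/8$ for all $Y$. Together with the bound on $|x_e-\bar x_e|$, this gives (7).

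Now consider any change of potentials, and suppose it changes $\tau_e$ by $\pm r_e\ell_e$ with $r_e\ge0$. Apply (7) to its level sets, and integrate the second derivative in (2). The change in $\Phi_j^A$ is at least
$$\sum_{e\in A}w_e\bigl(r_e-\ln(1+r_e)-\kappa_er_e\bigr),\qquad \kappa_e=\frac{U_e\ell_e}{4w_e}\le\frac12.$$
Each term is at least $w_e(\kappa_e+\ln(1-\kappa_e))\ge-w_e\kappa_e^2$. This is at least $-\delta^4W$ for a strained probe, and at least $-1$ for any other arc. If $\nu$ probes are strained, then $\Phi_j^A\le\Phi_j$ and (4) give
$$\Gamma_j\le O(N_jL)+\delta^4W\nu.$$

Since $N_j=O(n^2)$, $W\nu\le2M$ and $\min\Phi_j\le\Phi_j(0)=0$, we obtain $\Phi_j(y^j)\le M$. By (3), a strained probe has truly moved by at least $\delta\ell_e(y^{j-1})/4$. Lemma 4.9 then gives $\delta^4W\nu\le256\delta^2(\Delta_j+\Gamma_j)$, and the rest of (8) follows. □

A probe *slips* in a window if its final tension differs from its initial tension by more than $\delta$ times its initial length. For a window of one round, we count a slip if this happens at any moment. A probe is *restless* in a window if it slips there or in a window contained in it.

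**LEMMA 4.11.** *Summed over the windows of level $i$, the number of restless probes is at most $p\,(\tilde O(n^2/2^i)+\Xi)$, where $\Xi=n^{o(1)}(n^2/K^2+N/K)$.*

PROOF. Put $h(y)=\frac F2(y_s-y_t)-\frac12\sum_{\text{probes}}u_e\tau_e$ and $h_j=h(y^j)$. Then $\Phi_j-\Phi_{j'}=(\rho_j-\rho_{j'})h$. By (5), (6) and (8), $\rho_jh_j\le O(ML^2)$.

For a window that runs from $y^j$ to $y^{j'}$, we have $\Phi_j(y^j)-\Phi_j(y^{j'})\le\Gamma_j$. Hence
$$\operatorname{gap}_{j'}(y^j)\le\Gamma_j+\Gamma_{j'}+(\rho_j-\rho_{j'})(h_{j'}-h_j).\tag{9}$$

Suppose $2^i\ge2\beta$. All windows of level $i$ have $\rho_{j'}=(1-\theta)\rho_j$ for the same $\theta\le\beta/2^i\le1/2$. Sum the last term of (9) over these windows. We have $h_0=0$. Each interior $h_{j'}$ has a nonnegative coefficient at most $2\theta^2\rho_{j'}$, and $h_T$ has a nonnegative coefficient at most $2\theta\rho_T$. The sum is therefore at most
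$$O(ML^2)(2^i\theta^2+\theta)=\tilde O(M/2^i).$$

For $i=k$, this gives $\sum\Delta_j\le\tilde O(M/T)+2\sum\Gamma_j$. Combining it with (8),
$$\sum_j(\Delta_j+\Gamma_j)=\tilde O(M/T+N).\tag{10}$$
By (9), (10) and Lemma 4.9, there are $\tilde O((M/2^i+N)/W)$ slips at a level $i<k$ with $2^i\ge2\beta$. For $2^i<2\beta$, the trivial bound $2^i|R|$ has the same form.

Next consider a probe that slips within a round, starting with length $\ell$. Until it slips, $\bar\ell_e\le2\ell$. Each toggle then moves it by at most $\delta\ell/100$, and between toggles its recorded tension is accurate to the same amount. So it is strained whenever a toggle starts with its displacement between $0.6\delta\ell$ and $\delta\ell$.

Those toggles move it by at least $\delta\ell/3$ in total, with $U_e\ge\delta^2W/(2\ell)$. A toggle has total $U$-weighted movement at most $1$. Hence the number of slips within rounds is at most $6/(\delta^3W)$ times the number of toggles. By Lemma 4.10 and (10), this is $n^{o(1)}(M/T+N)/W$.

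Sum over the levels $i,\dots,k$, using $M/W=pn^2$ and $1/W=p/K$. □

**LEMMA 4.12.** *Summed over the windows of level $i$, the number $P_i$ of arcs of $B$ left uncovered at the end is at most $\tilde O(n^2/2^i)+n^{2+o(1)}/K^2$. Moreover, $N=\tilde O(n^2/K)$.*

PROOF. Any initial part of a window splits into at most $L$ pieces, each a subwindow or an initial part of a round. So a probe that is not restless moves by at most $((1+\delta)^L-1)\cdot5\sigma<\sigma L^{-7}$. Thus a watch deletes only probes that are restless in its window. The number of edges lost from the cores is at most $O(L^4)$ times the number of restless probes.

A probe with no scale has $u_e\tau_e>K^8/2$ at the start of the window. By (6) and (8), there are $\tilde O(M/K^8)=p\cdot\tilde O(n^2/K^4)$ such probes in each window. Every arc of $R$ whose probe remains in a core is covered.

The set of uncovered arcs of $B$ is determined by the initial potentials and the final vertex sets of the cores. The latter form $O(L^2)$ partial partitions of the vertices. So the uncovered set belongs to a family of size $2^{O(nL^3)}$ that does not depend on $R$. Lemmas 4.4 and 4.11 give
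$$P_i\le\tilde O\bigl(n^2/2^i+\Xi+2^i(n^2/K^4+nK^3)\bigr)=\tilde O(n^2/2^i+\Xi).$$

Active arcs of $B$ are uncovered at level $k$. Therefore
$$N\le T\cdot\tilde O(n^2/K^3)+P_k\le\tilde O(n^2/K)+n^{o(1)}N/K.$$
This gives $N=\tilde O(n^2/K)$, and hence $\Xi\le n^{2+o(1)}/K^2$. □

PROOF OF THEOREM 4.1. *Size.* The chosen round has at most $2P_k/T\le n^{2+o(1)}/K^4$ active arcs of $B$. Adding $R$ gives at most $3n^2/K^3$ arcs.

*Flow.* Suppose $E\cup B$ has a flow of value $F$. Let $j$ be the chosen round, and let $Y$ contain $s$ but not $t$. By the choice of $\beta$, $d_j(Y)\ge0.49F$. By (2) and (3), $U_e/4\le\min(x_e,u_e-x_e)$. So (7) gives
$$0.49F\le\sum_{e\in A\cap\partial^+Y}\min(u_e,2x_e).$$

The star arcs contribute at most $F/100$. By Lemma 4.8 and (8), $F(y_s-y_t)\le O(ML)$, so the tension of the bypass is at most half its cost. It thus contributes at most $4F/(ML^2)\le F/100$. The remaining terms count each arc of $E\cup B'$ at most twice, once as itself and once as a probe. Hence every cut of $E\cup B'$ has capacity at least $0.235F>F/5$.

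*Time.* A window has $O(L^2S^2)$ large expanders. The initial potentials in an expander of scale $\sigma$ differ by at most $2\sigma L^6$, so it has $O(L^6)$ cells. A query therefore has $O(L^{14}S^2)$ rectangles, and a phase makes $O(LS^3)$ queries. Both numbers are at most $Q$, so the listers take $O(n^2)$ time.

It remains to bound $|Z|$ and the other work. Say that an arc is *well covered* if both its ends are heavy in a common coarse core of its scale. Within a coarse window, an arc can lose this property but never regain it. An arc that is well covered through a large expander lies in one of the query's rectangles.

In each coarse window, $\tilde O(pn^2/S^2)$ core edges have an end that is not heavy. The argument of Lemma 4.12, applied to the sets of heavy vertices, shows that $\tilde O(n^2/S)$ arcs in all fail to be well covered. The expanders that are not large contain $\tilde O(n^2/S^2)$ vertex pairs per coarse window. So $\tilde O(n^2/S)$ arcs become due in one call.

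By Lemma 4.11, the second cores lose $\tilde O(pn^2/S^3)$ edges in total. A vertex whose row and column we scan has lost at least $pn/S^2$ of these edges. So there are $\tilde O(n/S)$ scans, each taking $O(n)$ time and listing $O(n)$ arcs. Summing over the calls, and adding the arcs listed without being due, we get $|Z|=\tilde O(n^2/S)$.

In one call, maintaining the sets $Z_i$ takes time
$$\tilde O\Bigl(|Z|+\sum_{i=1}^k\min\{2^i|Z|,\,2P_{i-1}\}\Bigr)\le\tilde O\bigl(n\sqrt{|Z|}\bigr)+n^{2+o(1)}/K^2=\tilde O\bigl(n^2/\sqrt S\bigr).$$
The cut structures take $n^{o(1)}(N+M/T)=n^{2+o(1)}/K$ time. So do the layerings and watches. The set $R$ is drawn by skipping through the matrix in $\tilde O(pn^2)$ time. For a sufficiently large polylogarithm $S$, all this work is $o(n^2)$ over the $O(L)$ calls. □

## 5. SMALL FLOWS IN UNDIRECTED GRAPHS

We now prove Theorem 1.2. The subroutine is Wice's algorithm [18], which finds an integral maximum flow in a directed graph with polynomially bounded integer capacities in $\tilde O(m+n)$ expected time.

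Merge parallel edges, discard edges of capacity zero, and put $D=\lfloor m/(nS^2)\rfloor$. If $D=0$, run the subroutine on the whole graph. Otherwise we will find a flow of value $v^*=\min(v,D^2)$ in $O(m)$ time. If its value is $D^2$, then $m=\tilde O(n\sqrt v)$, and we can again afford to run the subroutine on the whole graph.

Sample the edges with probability $1/S$, and compute a layering of the sample, ignoring capacities. The *cluster* of an expander is its set of vertices of degree at least $D$. An expander with a nonempty cluster has more than $D$ vertices, so there are $O(nL/D)$ nonempty clusters.

Assign each edge of the graph to the first cluster, in layer order, that contains both its ends. After $i$ layers, $O(2^{-i}m/S+nDL)$ sampled edges are unassigned. By Lemma 4.4, $O(2^{-i}m)+\tilde O(m/S)$ edges are unassigned in all. So the assignment takes $O(m)$ time.

Declare the sampled edges and the unassigned edges *open*, and all others *closed*. For each cluster $C$ and each $a\in C$, build a heap of the closed edges at $a$ that are assigned to $C$, and maintain their total capacity $w(C,a)$. Put $r=DL^4$. Starting from $f=0$, repeat the following $2\lceil\log_2D\rceil+1$ times.

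1. For each pair $(C,a)$, open the $r$ closed edges of largest capacity in its heap, or all of them if there are fewer.
2. Take the residual graph of the open edges. For each cluster $C$, add a *hub* arc $(C',C'')$ of capacity $D^2$. For each $a\in C$, add arcs $(a,C')$ and $(C'',a)$ of capacity $w(C,a)$. Find an integral maximum flow $g$ in this graph, and let $g(C,a)$ be the larger of its values on those two arcs.
3. For each pair $(C,a)$, choose at most $g(C,a)$ of the edges counted by $w(C,a)$, with total capacity at least $g(C,a)$. Open all the chosen edges.
4. Augment $f$ on the open edges as far as possible, up to value $D^2$.

**LEMMA 5.1.** *Each repetition at least halves $v^*-|f|$.*

PROOF. Put $\Delta=v^*-|f|$. Take an augmenting flow of value $\Delta$ in the whole graph, reroute its flow on closed edges through the hubs, and cancel cycles. At most $\Delta\le D^2$ then passes through each hub. So $|g|\ge\Delta$.

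Suppose that after step 3 some $s$-$t$ cut of the open graph has residual capacity $\kappa<\Delta/2$. Its capacity is $\kappa+|f|\le D^2$, so it contains at most $D^2$ edges. In each expander, the side of smaller volume therefore contains at most $r$ vertices of the cluster. Call these the *minority* of the cluster.

Let $a$ be a minority vertex of $C$ with $g(C,a)>0$. Step 1 opened $r$ edges for $(C,a)$. Step 3 opened edges no larger than these, with total capacity at least $g(C,a)$. At most $r$ of all these edges lead to other minority vertices. Hence those that cross the cut have total capacity at least $g(C,a)$.

These edges carry no flow of $f$, and each has exactly one minority end in its cluster. So the sum of $g(C,a)$ over all minority pairs is at most $\kappa$. Now place each hub on the side opposite its minority. Across the resulting cut, $g$ sends at most $\kappa$ on open edges and at most $\kappa$ on the added arcs. Thus $|g|\le2\kappa<\Delta$, a contradiction. □

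The final flow is integral, so it has value $v^*$. Step 1 opens $\tilde O(nD)$ edges. Step 3 opens at most $2D^2$ edges per cluster, which is also $\tilde O(nD)$ in total. Only $\tilde O(m/S)$ edges are ever open, so for large enough $S$ all the heap operations and flow computations take $O(m)$ time. As before, we check the answer and restart if the check fails or the time bound is exceeded. This proves Theorem 1.2.

## 6. CONCLUSION

For polynomially bounded integer capacities, the randomized word RAM complexity of maximum flow on dense graphs is $\Theta(n^2)$. The algorithm is far from practical. It would be good to have one that avoids fast matrix multiplication, or one that is deterministic.

The main open question is whether linear time is possible for all graphs with at least $n^{1+\gamma}$ arcs, for fixed $\gamma>0$. One obstacle is that our lister pays for every matrix position it inspects, whether or not an arc is there.

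We also leave open minimum-cost flow and unbounded capacities. With arbitrary costs, the big arcs no longer fall into a constant number of classes. With unbounded capacities, the number of phases is no longer constant.
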